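# Static output feedback stabilization of a cascade of $N$ heat equations: asymptotics of the least gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cascade of $N$ boundary-coupled heat equations, controlled through its first equation and measured on its last. We ask whether it can be stabilized without an observer, and at what price. If the profile of the distributed sensor can be chosen, a static output feedback achieves any decay rate. Our main result gives the least $L^2$ norm of such a profile for long cascades. Fix the decay rate, and assume that the reaction coefficients are bounded and have a limiting distribution, with a positive fraction of the equations slower than this rate. If the last $m=o(N)$ equations are measured, the logarithm of the least norm is equivalent to $8\pi\,\Gamma(1/4)^{-4}\tau_*^{-1}N^2\log(N/m)$. Here $\tau_*$ is the time at which a normalized open-loop heat trace ceases to be positive definite. For a fixed cascade and $m\le N/2$, the logarithm of the least norm is of the order of the decay rate when this rate is large.

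## 1 Introduction

Cascades of two heat equations have been stabilized by backstepping [5, 16] and by spectral reduction [9, 14]. Lhachemi, Prieur and Trélat [8] treated an arbitrary number of equations, namely the system

$$
\begin{aligned}
&y^j_t=y^j_{xx}+a_jy^j,\qquad y^j_x(t,1)=0, &&1\le j\le N,\\
&y^j_x(t,0)=y^{j+1}(t,1), &&1\le j\le N-1,\\
&y^N_x(t,0)=u(t),
\end{aligned}\tag{1}
$$

where $x\in(0,1)$ and $a_j\in\mathbb R$. One of their outputs is $\int_0^1c\,y^1\,dx$, taken on the last equation of the cascade. When the spectra are pairwise disjoint or the equations are identical, and under an observability condition on $c$, they obtain any decay rate with a finite-dimensional observer. Their later work on other cascades concerns dynamic feedback [10] and null controllability [11].

Static boundary feedback for a single parabolic equation is a classical subject [7, 12, 15]. When the whole state of a heat equation is available, the decay rate $\delta$ can be obtained with a gain $e^{C\sqrt\delta}$ (see [3, 17], and [18] for recent developments). We are not aware of earlier results on static output feedback for (1), or on how its gain depends on $N$.

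In this paper the sensor profile is a design parameter and the controller has no dynamics:

$$
u(t)=\sum_{j=1}^m\int_0^1c_j(x)\,y^j(t,x)\,dx,\qquad c=(c_1,\dots,c_m)\in L^2(0,1;\mathbb R)^m.\tag{2}
$$

The output of [8] corresponds to $m=1$. We call $c$ *$\delta$-stabilizing* if the closed-loop semigroup has growth bound less than $-\delta$. The *least gain* is

$$
\mathcal G=\inf\{\|c\|_{L^2}\mid c\text{ is $\delta$-stabilizing}\}.
$$

A short argument shows that $\mathcal G$ is always finite (Theorem 1). The main result, Theorem 2, determines its growth. For identical equations with $a_j=a>-\delta$, and for $m=o(N)$, it reads

$$
\log\mathcal G\sim\frac{8\pi}{\Gamma(1/4)^4\,\tau_*}\,N^2\log\frac Nm\qquad(N\to\infty),
$$

where $\tau_*$ is the largest $\tau$ such that $\sum_{k\ge0}e^{(a+\delta-k^2\pi^2)|t|}$ is positive definite on $(-\tau,\tau)$. Theorem 3 shows that, for a fixed cascade with $m\le N/2$, $\log\mathcal G$ is of order $\delta$ as $\delta\to\infty$, rather than $\sqrt\delta$.

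The guiding idea is that a profile of limited size acts like a measurement with a delay $\tau$: it leaves the heat trace almost unchanged on $(0,\tau)$. The heat trace of a stable system is positive definite, which forces $\tau\le\tau_*$. The relation between gain and delay comes from weighted potential theory [2, 13]. Nearly optimal profiles are built from a smooth version of Krein's extension theorem [6] and from Hörmander's $\bar\partial$ estimate [4].

Section 2 describes the closed-loop spectrum and proves that static feedback suffices. Section 3 is devoted to the least gain, and Section 4 concludes.

## 2 Static output feedback for $N$ heat equations

### 2.1 Spectral properties

Let $\mathcal H^0=L^2(0,1)^N$, $\mathcal H^1=H^1(0,1)^N$ and $\mathbb C_+=\{\Re s\ge0\}$. Square roots have nonnegative real part, so that $|\Re\sqrt{s+b}-\Re\sqrt s|\le|b|^{1/2}$. An entire function is called real if it is real on $\mathbb R$. We set $r_j=\sqrt{s-a_j}$, $d_j=r_j\sinh r_j$ and

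$$
D=d_1\cdots d_N,\qquad F_c=\sum_{j=1}^m(-1)^{N+j}d_1\cdots d_{j-1}\int_0^1c_j(x)\cosh(r_j(1-x))\,dx.
$$

The functions $d_j$, $D$ and $F_c$ are real entire functions of $s$ of order at most $1/2$. The zeros of $d_j$ are simple and equal $a_j-k^2\pi^2$, $k\ge0$.

**Lemma 1.** *The closed loop (1)–(2) generates an analytic semigroup on $\mathcal H^0$. The profile $c$ is $\delta$-stabilizing if and only if $D+F_c$ has no zero in $\{\Re s\ge-\delta\}$. In that case*

$$
\|y(t)\|_{\mathcal H^0}+\min(1,t)^{1/2}\|y(t)\|_{\mathcal H^1}\le Ce^{-\delta t}\|y(0)\|_{\mathcal H^0},\qquad t>0.\tag{3}
$$

*Proof.* The negative of the generator is associated with the following form on $\mathcal H^1$:

$$
\sum_{j}\int_0^1\big((f^j)'(\bar g^j)'-a_jf^j\bar g^j\big)+\sum_{j<N}f^{j+1}(1)\bar g^j(0)+\bar g^N(0)\sum_{j\le m}\int_0^1c_jf^j.
$$

By the trace inequality, this form is continuous, and it is coercive after adding a multiple of the $\mathcal H^0$ inner product. The semigroup is therefore analytic and the resolvent is compact. So $c$ is $\delta$-stabilizing exactly when all eigenvalues lie in $\{\Re s<-\delta\}$, and (3) then follows from analytic smoothing.

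An eigenvector for the eigenvalue $s$ has components $f^j=\xi_j\cosh(r_j(1-x))$. The coupling conditions give $\xi_{j+1}=-d_j\xi_j$, so $\xi_1\neq0$. The feedback condition becomes $(D+F_c)(s)\,\xi_1=0$. ∎

The next lemma recovers a profile from an entire function. Let

$$
\|F\|_m=\sup_{s\in\mathbb C}\,(1+|s|)^{1/2}e^{-m\Re\sqrt s}|F(s)|.
$$

**Lemma 2.** *Assume that $|a_j|\le A$ for all $j$. Every real entire function $F$ with $\|F\|_m<\infty$ equals $F_c$ for some $c\in L^2(0,1;\mathbb R)^m$ with $\|c\|_{L^2}\le e^{Cm^2}\|F\|_m$, where $C$ depends only on $A$.*

*Proof.* Define

$$
g(x)=F(a_1)+2\sum_{k\ge1}F(a_1-k^2\pi^2)\cos(k\pi(1-x)).
$$

Then $\|g\|_{L^2}\le e^{Cm}\|F\|_m$. The function $\int_0^1g(x)\cosh(r_1(1-x))\,dx$ agrees with $F$ at the zeros of $d_1$. Hence

$$
F=\int_0^1g(x)\cosh(r_1(1-x))\,dx+d_1G,
$$

where $G$ is real entire and $|d_1G|\le e^{Cm}\|F\|_m\,e^{m\Re\sqrt s}$.

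Outside the discs $|r_1-ik\pi|<1$, $k\in\mathbb Z$, we have $|d_1|\ge C^{-1}(1+|s|)^{1/2}e^{\Re\sqrt s}$. Using the maximum principle inside these discs, we obtain $\|G\|_{m-1}\le e^{Cm}\|F\|_m$.

We repeat the division with $d_2,\dots,d_m$. The last quotient has finite norm $\|\cdot\|_0$, so it vanishes by Liouville's theorem. Up to signs, the successive functions $g$ are the required $c_j$. ∎

### 2.2 Output feedback control strategy

**Theorem 1.** *Let $N\ge1$, $a_1,\dots,a_N\in\mathbb R$ and $\delta>0$, and let $\mathcal O\subset(0,1)$ be a nonempty open interval. There exists a real $c\in C_c^\infty(\mathcal O)$ such that the feedback $u=\int_0^1c\,y^1\,dx$ is $\delta$-stabilizing. In particular, (3) holds.*

*Proof.* Replacing $a_j$ by $a_j+\delta$, we must make $D+F_c$ zero-free on $\mathbb C_+$.

Write $D=D_uD_s$, where the monic polynomial $D_u$ carries the nonnegative zeros and $D_s=D_s(0)\prod_{\lambda<0}(1-s/\lambda)$. Let $D_{s,J}$ be the partial product with $J$ factors. Set $\Pi=(s+1)^{\deg D_u}$ and $P=(\Pi-D_u)D_{s,J}$. Then

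$$
\frac{D+P}{\Pi D_s}=1+\Big(1-\frac{D_u}{\Pi}\Big)\Big(\frac{D_{s,J}}{D_s}-1\Big).
$$

On $\mathbb C_+$, the first bracket is bounded and tends to zero at infinity. The second is bounded by $2$ and tends to zero locally uniformly as $J\to\infty$. For large $J$ we thus have $|D+P|\ge\frac12|\Pi D_s|\ge C^{-1}e^{N\Re\sqrt s}$ on $\mathbb C_+$.

It remains to approximate the polynomial $P$ by functions $F_c$, $c\in C_c^\infty(\mathcal O)$. We do so in the space of continuous functions on $\mathbb C_+$ that are $o(e^{N\Re\sqrt s})$, with the weighted supremum norm. Let $\nu$ be a measure on $\mathbb C_+$ with $\int e^{N\Re\sqrt s}\,d|\nu|<\infty$ that annihilates all these $F_c$. The function

$$
\xi\mapsto\int\cosh(r_1\xi)\,d\nu(s)
$$

is holomorphic on the square $|\Re\xi|+|\Im\xi|<N$ and vanishes on $1-\mathcal O$. It is therefore zero, and its Taylor coefficients at $0$ show that $\nu$ annihilates all polynomials. The Hahn–Banach theorem gives the approximation. Since $P$ is real, $c$ may be replaced by its real part. ∎

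**Remark 1.** The lumped analogue of Theorem 1 is false. For the chain $\dot y^j=a_jy^j-y^{j+1}$ with $y^{N+1}=u$ and $N\ge2$, a feedback $u=cy^1$ does not change the trace $\sum a_j$.

## 3 The least gain of a static output feedback

Our main interest is in the following situation.

**Assumption 1** (long cascades). The rate $\delta>0$ is fixed, $N\to\infty$, and $1\le m=m(N)\le N/2$. The coefficients $a_j$ may depend on $N$ and are uniformly bounded. Their empirical distribution converges weakly to a probability measure $\mu$ with $\mu((-\delta,\infty))>0$.

The same proofs cover a second situation, used in Section 3.5.

**Assumption 2** (large rates). The integers $1\le m\le N/2$ and the coefficients $a_j$ are fixed, and $\delta\to\infty$.

All lemmas of this section hold under either assumption.

### 3.1 Normalization and heat trace

Let $\ell=1$ under Assumption 1 and $\ell=\sqrt\delta$ under Assumption 2. We set

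$$
M=N\ell,\qquad L=m\ell,\qquad Q=N/m=M/L,\qquad b_j=(a_j+\delta)/\ell^2.
$$

Thus $M\to\infty$ and $2\le Q\le M$. For large $M$ we have $\ell\ge1$ and $|b_j|\le B$ for a constant $B$, with $B=2$ under Assumption 2. All estimates below are asserted for large $M$. The constants $C$ do not depend on $M$, and under Assumption 2 they do not depend on $N$, $m$ or the $a_j$ either.

From now on we substitute $\ell^2s-\delta$ for $s$ in $D$ and $F_c$, and keep the same names. Then $c$ is $\delta$-stabilizing if and only if $D+F_c$ has no zero in $\mathbb C_+$. The zeros of $D$ are $\lambda=b_j-k^2\pi^2/\ell^2$, and sums over $\lambda$ count multiplicities. Let

$$
\Omega=\{\Re s\ge-1\}\setminus\{\Re s<B+1,\ |\Im s|<1\}.
$$

On $\Omega$ we have $|s-b_j|\ge1$ and $\Re\sqrt{s-b_j}\ge C^{-1}$. The definitions then give

$$
-CM\le\log|D(s)|-M\Re\sqrt s\le CM\log(2+|s|),\qquad s\in\Omega,\tag{4}
$$

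$$
\log|F_c(s)|\le\log\|c\|_{L^2}+L\Re\sqrt s+CM\log(2+|s|),\qquad s\in\mathbb C.\tag{5}
$$

By Poisson summation, the normalized heat trace is

$$
\Theta_M(t)=\frac1M\sum_\lambda e^{\lambda t}=\Big(\frac1N\sum_je^{b_jt}\Big)\Big(\frac1{2\ell}+\frac1{2\sqrt{\pi t}}\sum_{n\in\mathbb Z}e^{-n^2\ell^2/t}\Big).
$$

Hence $\Theta_M=t^{-1/2}p_M+q_M$, where $p_M$ and $q_M$ converge in $C^\infty([0,T])$ for every $T$ and $p_M(0)=1/(2\sqrt\pi)$. Under Assumptions 1 and 2 respectively, the limit of $\Theta_M$ is

$$
\Theta(t)=\int e^{(a+\delta)t}\,d\mu(a)\sum_{k\ge0}e^{-k^2\pi^2t}\qquad\text{and}\qquad\Theta(t)=\frac{e^t}{2\sqrt{\pi t}}.\tag{6}
$$

We define

$$
\tau_*=\sup\Big\{\tau>0\ \Big|\ \int_0^\tau\!\!\int_0^\tau\Theta(|t-t'|)f(t)\overline{f(t')}\,dt\,dt'\ge0\ \text{ for all }f\in L^2(0,\tau)\Big\}.\tag{7}
$$

We write $\mathcal Lf(s)=\int_0^\infty e^{-st}f(t)\,dt$, and $\hat f$ for the Fourier transform. The next lemma is a smooth and strict form of Krein's extension theorem [6].

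**Lemma 3.** *We have $0<\tau_*<\infty$. Fix a real even $\varphi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-\tau_*,\tau_*]$. For every $\tau\in(0,\tau_*)$ there is a real even $\psi\in C_c^\infty(\mathbb R)$, vanishing on $[-\tau,\tau]$, such that*

$$
\Re\,\mathcal L[\varphi\Theta+\psi](i\omega)\ge C^{-1}(1+|\omega|)^{-1/2},\qquad\omega\in\mathbb R.
$$

*Proof.* On some interval $(0,t_0]$, the function $\Theta$ is positive and convex with $\Theta'<0$. Continue it by its tangent at $t_0$ until it reaches zero, and then by zero. The even extension of the result is positive definite by Pólya's criterion, so $\tau_*\ge t_0$. Since $\Theta(t)\to\infty$ as $t\to\infty$, the form in (7) is negative on the difference of two distant translates of a bump function. Thus $\tau_*<\infty$.

Let $W(\omega)=2\Re\,\mathcal L[\varphi\Theta](i\omega)$, which is the Fourier transform of $\varphi(t)\Theta(|t|)$. Comparison with $e^{-t}/(2\sqrt{\pi t})$ gives $W=(2|\omega|)^{-1/2}+O(1/|\omega|)$ at infinity. It suffices to find an admissible $\psi$ for which $(1+\omega)^{1/2}(W+\hat\psi)$ is strictly positive on the compact interval $[0,\infty]$.

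Suppose there is none. We separate these functions from the open positive cone of $C([0,\infty])$ by a nonzero positive measure. Since they all equal $2^{-1/2}$ at infinity, this measure is not carried by that point. We remove its mass at infinity, multiply by $(1+\omega)^{1/2}$ and symmetrize. This gives a nonzero even positive measure $\nu$ on $\mathbb R$ with

$$
\int(1+|\omega|)^{-1/2}d\nu<\infty,\qquad\int W\,d\nu\le0,\qquad\int\hat\psi\,d\nu=0\ \text{ for all admissible }\psi.
$$

So $\hat\nu$ is supported in $[-\tau,\tau]$. By the Paley–Wiener–Schwartz theorem, $d\nu=g\,d\omega$, where $g$ is entire of exponential type at most $\tau$, and nonnegative and polynomially bounded on $\mathbb R$.

Choose a Schwartz function $q_0$ of exponential type at most $(\tau_*-\tau)/3$ with $0\le q_0\le1=q_0(0)$. We have $W>0$ outside a compact set, and $gq_0$ has only isolated zeros. Hence $\int Wg\,\omega^{2n}q_0>0$ for large $n$. Fix such an $n$, and let $q\le1$ be a positive multiple of $\omega^{2n}q_0$.

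For $0<\varepsilon<1$, the function $G=g\,(1-q)\,q_0(\varepsilon\,\cdot)$ is nonnegative, integrable and of exponential type $T<\tau_*$. By Akhiezer's factorization theorem [1, Thm. 7.5.1] and the Paley–Wiener theorem, any such function equals $|\hat f|^2$ for some $f\in L^2(0,T)$. Thus $\int WG\ge0$ by (7). Letting $\varepsilon\to0$ gives $\int Wg\ge\int Wgq>0$, a contradiction. ∎

We also need the extremal function of the weight $e^{-\Re\sqrt\sigma}$ on the imaginary axis. Its representation by Green functions is classical [2, 13]. Set

$$
\alpha=\frac{2\sqrt\pi}{\Gamma(1/4)^2}.
$$

**Lemma 4.** *Let $\tau>0$, $\rho=\alpha^2/\tau^2$ and $I=[-i\rho,i\rho]$. There is a continuous subharmonic function $v_\tau$ on $\mathbb C$, harmonic off $I$ and symmetric with respect to both axes, such that:*

1. *$v_\tau(\sigma)\le\Re\sqrt\sigma$ on $\mathbb C_+$, with equality on $I$;*
2. *$v_\tau(\sigma)=\Re\sqrt\sigma-\tau\Re\sigma+O(|\sigma|^3)$ as $\sigma\to0$ in $\mathbb C_+$;*
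3. *$v_\tau(\sigma)=\frac{\alpha^2}{\tau}\log(1+|\sigma|)+O(1)$ on $\mathbb C$.*

*Proof.* Let $g\ge0$ be the Green function of $\mathbb C\setminus[-i,i]$ with pole at infinity, extended by zero. It equals $\Re\operatorname{arcsinh}\sigma$ for $\Re\sigma>0$. Define

$$
v_\tau(\sigma)=\frac\alpha2\int_0^\rho g(\sigma/b)\,b^{-1/2}\,db.
$$

Item 3 follows from $\alpha\sqrt\rho=\alpha^2/\tau$. An integration by parts gives

$$
\frac12\int_0^\infty\operatorname{arcsinh}(1/b)\,b^{-1/2}\,db=\int_0^\infty\frac{db}{\sqrt{b(1+b^2)}}=\frac1\alpha.
$$

By scaling and analytic continuation, we deduce that

$$
v_\tau(\sigma)=\Re\sqrt\sigma-\frac\alpha2\int_\rho^\infty g(\sigma/b)\,b^{-1/2}\,db,\qquad\sigma\in\mathbb C_+.
$$

This proves item 1. It also proves item 2, because $g(\sigma)=\Re\sigma+O(|\sigma|^3)$ in $\mathbb C_+$ and $\alpha/\sqrt\rho=\tau$. ∎

### 3.2 Lower bound on the gain

For $\Re s>B$ we have

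$$
h_0:=\frac{D'}{MD}=\mathcal L\Theta_M=\frac1N\sum_j\Big(\frac{\coth(\ell\sqrt{s-b_j})}{2\sqrt{s-b_j}}+\frac1{2\ell(s-b_j)}\Big).
$$

We can therefore fix $R\ge B+2$, independent of $M$, such that $|\arg h_0|\le\pi/3$ and $C^{-1}|s|^{-1/2}\le|h_0|\le C$ for $\Re s\ge R$.

Let $c$ be $\delta$-stabilizing, and set $F=F_c$, $\chi=D+F$ and $h=\chi'/(M\chi)$. Since $\chi$ has order at most $1/2$, $Mh(s)$ is the sum of $1/(s-z)$ over the zeros $z$ of $\chi$. Hence $\Re h\ge0$ on $\mathbb C_+$. For $\Re s\ge R$, the angle between $h$ and $h_0$ is at most $5\pi/6$, so $|h+h_0|\ge\frac12\max(|h|,|h_0|)$. Therefore

$$
\Phi=\frac14\,\frac{h-h_0}{h+h_0}
$$

is holomorphic and bounded by $1$ on $\{\Re s\ge R\}$. On this half-plane,

$$
|\Phi(s)|\le\tfrac18\ \Longrightarrow\ |h(s)-h_0(s)|\le C|\Phi(s)|,\tag{8}
$$

$$
\sup_{|s'-s|\le1}|F/D|(s')\le\varepsilon\le\tfrac12\ \Longrightarrow\ |\Phi(s)|\le C|s|^{1/2}\varepsilon.\tag{9}
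$$

The first implication comes from $h-h_0=8h_0\Phi/(1-4\Phi)$. The second is Cauchy's estimate applied to $M(h-h_0)=(\log(1+F/D))'$.

**Lemma 5.** *Let $\tau>0$. Suppose that, along a sequence of $\delta$-stabilizing profiles with $M\to\infty$, we have $\limsup|\Phi(s)|\le e^{-\tau(\Re s-R)}$ for each $s$ with $\Re s\ge R$. Then $\tau\le\tau_*$.*

*Proof.* By (8), $h(s)$ stays bounded when $\Re s$ is large. By Montel's theorem, a subsequence of $h$ converges on $\{\Re s>0\}$ to a holomorphic function $h_\infty$ with $\Re h_\infty\ge0$. Such a function is $O(1+|s|^2)$ on every half-plane $\Re s\ge x>0$. Since $h_0\to\mathcal L\Theta$, (8) also gives $h_\infty-\mathcal L\Theta=O(e^{-\tau\Re s})$ for large $\Re s$.

Let $f\in C_c^\infty(0,\tau)$ be real. Its autocorrelation $\mathsf r(t)=\int f(t+t')f(t')\,dt'$ is supported in $[-\tau',\tau']$ for some $\tau'<\tau$. The function $g(s)=\int\mathsf r(t)e^{st}dt$ is nonnegative on $i\mathbb R$ and is $O((1+|s|)^{-4}e^{\tau'|\Re s|})$. Hence, for $x>0$,

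$$
J(x)=\frac1{2\pi i}\int_{\Re s=x}h_\infty(s)\,g(s-x)\,ds
$$

has nonnegative real part.

We move the line of integration to the right. The contribution of $h_\infty-\mathcal L\Theta$ is zero, as one sees by sending the line to $+\infty$. Fourier inversion then gives $J(x)=\int_0^\infty\Theta(t)e^{-xt}\mathsf r(t)\,dt$. Letting $x\to0$ shows that the form in (7) is nonnegative at $f$. We conclude by density, the kernel being real, symmetric and locally integrable. ∎

**Lemma 6.** *We have $\liminf M^{-2}\log\mathcal G\ge1/(100\tau_*)$. Moreover, for every $\tau>\tau_*$ there is $C_\tau$ such that, for large $M$,*

$$
M^{-2}\log\mathcal G\ge\frac{2\alpha^2}{\tau}\log Q-C_\tau.
$$

*Proof.* Consider, along a subsequence, $\delta$-stabilizing profiles with $\|c\|_{L^2}\le e^{\Lambda M^2}$. We assume that $\Lambda$ is bounded below by a positive constant and that $\Lambda=O(\log M)$.

*Step 1: a first delay estimate.* Let $R_1=100\Lambda^2M^2$. We use (4), (5), $L\le M/2$, and $\Re\sqrt s\ge(|s|/2)^{1/2}$ on $\mathbb C_+$. They give

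$$
\log|F/D|\le-\tfrac15M|s|^{1/2}\qquad\text{for }\Re s\ge B+1,\ |s|\ge R_1/2.\tag{10}
$$

By (9), $\log|\Phi|\le-\Lambda M^2$ on the arc of the half-disc $\{\Re s\ge R,\ |s-R|\le R_1\}$. Comparing with the harmonic function $-\Lambda M^2(\Re s-R)/R_1$, we get

$$
\log|\Phi(s)|\le-\frac{\Re s-R}{100\Lambda}\qquad\text{on this half-disc}.\tag{11}
$$

If $\Lambda$ is constant, Lemma 5 gives $\Lambda\ge1/(100\tau_*)$. This proves the first claim.

Suppose now that the second claim fails for a constant $C_\tau$ to be fixed in Step 3. We may then take $\Lambda=\frac{2\alpha^2}\tau\log Q-C_\tau$. By the first claim, $\Lambda$ is bounded below by a positive constant.

*Step 2: $D$ dominates $F$ on a half-plane.* Let $x_M=R+1000\Lambda\log M$, so that $x_M=O(\log^2M)$. By (11) and (8), $|h-h_0|\le CM^{-10}$ on the part of the half-disc where $\Re s\ge x_M$. On the arc, $\chi/D=1+o(1)$ by (10). We integrate $(\log(\chi/D))'=M(h-h_0)$ horizontally from the arc, over a length at most $R_1\le M^3$. Together with (10), this gives

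$$
|F|\le|D|\qquad\text{for }\Re s\ge x_M.\tag{12}
$$

*Step 3: comparison with $v_\tau$.* The function $f(\sigma)=M^{-2}\log|F(x_M+M^2\sigma)|$ is subharmonic on $\mathbb C$. By (12) and (4), $f\le v_\tau+o(1)$ on $I$. On the circle $|\sigma|=(1+\rho)Q^2$, (5), the identity $LQ=M$ and Lemma 4 give

$$
f\le\Lambda+\sqrt{1+\rho}+o(1),\qquad v_\tau\ge\frac{2\alpha^2}\tau\log Q-C.
$$

We fix $C_\tau$ so large that $f\le v_\tau$ on this circle. By the maximum principle in the slit disc, $f\le v_\tau+o(1)$ in the whole disc.

*Step 4: the sharp delay estimate.* Fix a small $\varepsilon>0$. By Step 3, (4) and Lemma 4, there is $C_1>0$, independent of $\varepsilon$, such that

$$
\log|F/D|\le-\tau(\Re s-R)+C_1\varepsilon^3M^2+o(M^2)
$$

for $\Re s\ge x_M$ and $|s-x_M|\le2\varepsilon M^2$. It follows that

$$
\log|\Phi(s)|\le-\tau(\Re s-R)+2C_1\varepsilon^3M^2
$$

on the arc $\{\Re s\ge R,\ |s-R|=\varepsilon M^2\}$. Indeed, this is trivial where the right-hand side is nonnegative, and (9) applies elsewhere.

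The subharmonic function $\log|\Phi|+\tau(\Re s-R)$ is thus at most $2C_1\varepsilon^3M^2$ on this arc, and at most $0$ on the diameter. The harmonic measure of the arc is at most $C(\Re s-R)/(\varepsilon M^2)$ when $|s-R|\le\varepsilon M^2/2$. At such points,

$$
\log|\Phi(s)|\le-(\tau-C\varepsilon^2)(\Re s-R).
$$

Lemma 5 gives $\tau-C\varepsilon^2\le\tau_*$, which is false for small $\varepsilon$. ∎

### 3.3 A nearly optimal control strategy

We first construct a zero-free function $\chi_0$ that the characteristic function $D+F_c$ will approximate on $\mathbb C_+$.

**Lemma 7.** *Let $0<\tau_2<\tau_*$. There exist $\eta\in(0,1/3]$ and, for large $M$, a real entire function $\chi_0$ without zeros such that, for every $n\in\mathbb N$,*

$$
\Re(\chi_0'/\chi_0)\ge C^{-1}M(1+|s|)^{-1/2}\qquad\text{for }\Re s\ge-3\eta,\tag{13}
$$

$$
-CM\le\log|\chi_0|-M\Re\sqrt s\le CM\log(2+|s|)\qquad\text{for }\Re s\ge-1,\tag{14}
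$$

$$
|D/\chi_0-1|\le C_n|s|^{-n}e^{-\tau_2\Re s}\qquad\text{for }\Re s\ge-1,\ |s|\ge\tfrac12M^{1/2}.\tag{15}
$$

*Proof.* Take $\varphi$ and $\psi$ from Lemma 3 with $\tau=\tau_2$. The function $H=\mathcal L[\varphi\Theta_M+\psi]$ is entire, and it is bounded on $\{\Re s\ge-1\}$ uniformly in $M$.

For $p,q\in C^1([0,\infty))$ supported in a fixed bounded interval, we have

$$
|\mathcal L[t^{-1/2}p+q](i\omega)|\le C(\|p\|_{C^1}+\|q\|_{C^1})(1+|\omega|)^{-1/2}.
$$

This follows by splitting the integral at $t=1/|\omega|$ and integrating by parts. The difference $e^{3\eta t}(\varphi\Theta_M+\psi)-(\varphi\Theta+\psi)$ has this form, with $p$ and $q$ arbitrarily small when $\eta$ is small and $M$ is large. Hence $\Re H\ge C^{-1}\Re\big((s+2)^{-1/2}\big)$ on the line $\Re s=-3\eta$. By the minimum principle for bounded harmonic functions, the same holds to the right of this line.

Next, $H-h_0=\mathcal L\psi-\mathcal L[(1-\varphi)\Theta_M]$ for $\Re s>B$. Integration by parts and analytic continuation give

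$$
H(s)-h_0(s)=\mathcal L\psi(s)+\frac1M\sum_\lambda\frac{\mathcal L[\varphi'](s-\lambda)}{s-\lambda},\qquad s\in\Omega.
$$

Both $\psi$ and $\varphi'$ are smooth, compactly supported and zero on $[0,\tau_2]$. Their Laplace transforms are therefore $O((1+|z|)^{-n}e^{-\tau_2\Re z})$ for $\Re z\ge-1-B$. Moreover, $|s-\lambda|\ge C^{-1}(1+|s|)$ on $\Omega$, and $\Theta_M(\tau_2)\le C$. Thus

$$
|H-h_0|\le C_n(1+|s|)^{-n}e^{-\tau_2\Re s}\qquad\text{on }\Omega.
$$

Define $\chi_0$ by $\chi_0'=MH\chi_0$ and $\chi_0/D\to1$ as $s\to+\infty$. Then (13) holds. Integrating along horizontal half-lines, we obtain $\chi_0=De^E$ on $\Omega$, with $|E|\le C_nM(1+|s|)^{-n}e^{-\tau_2\Re s}$. This gives (15), since $M\le4|s|^2$ there. With (4), it also gives (14) on $\Omega$. On the remaining rectangle, (14) follows from $|H|\le C$. ∎

We use Hörmander's theorem [4, Thm. 4.4.2] in the following form. If $U$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-2U}<\infty$, then $\bar\partial w=g$ has a solution with

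$$
\int_{\mathbb C}|w|^2e^{-2U}(1+|s|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-2U}.\tag{16}
$$

**Lemma 8.** *For every $\tau\in(0,\tau_*)$ there is $C_\tau$ such that, for large $M$,*

$$
M^{-2}\log\mathcal G\le\frac{2\alpha^2}{\tau}\log Q+C_\tau.
$$

*Proof.* Fix $\tau<\tau_1<\tau_2<\tau_*$, and take $\eta$ and $\chi_0$ from Lemma 7. Set $\beta=\alpha^2/\tau$ and $K=\lceil2(\beta+1)M^2\rceil$. Two small constants $\varepsilon,\gamma\in(0,1)$ will be chosen in this order, independently of $M$.

*Step 1: the weight.* Let

$$
V(s)=K\log\Big|\frac{\sinh z}{z}\Big|,\qquad z=\frac{\gamma L\sqrt s}{K}.
$$

This function is subharmonic on $\mathbb C$. It satisfies

$$
V\le\gamma L\Re\sqrt s-K\log^+|z|\ \text{ on }\mathbb C,\qquad|V|\le\gamma L|s|^{1/2}\ \text{ if }|z|\le1.\tag{17}
$$

Set $s^*=s$ if $\Re s\ge-\eta$, and $s^*=-2\eta-\bar s$ otherwise. With $\sigma=(s^*+\eta)/M^2\in\mathbb C_+$, define

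$$
\begin{aligned}
U_1(s)&=\log|\chi_0(s^*)|+M^2\Re(\sigma^2-\tau_1\sigma),\\
U_2(s)&=M^2v_\tau(\sigma)+V(s)-\tfrac12\varepsilon^2M^2.
\end{aligned}
$$

By the symmetry of $v_\tau$, the function $U_2$ is subharmonic on $\mathbb C$.

Let $\Delta=\{|s+\eta|\le\varepsilon M^2\}$. The function $U_1$ is symmetric about the line $\Re s=-\eta$ and harmonic off it. On the part of this line inside $\Delta$, (13) shows that its right horizontal derivative is at least $C^{-1}M(2+\varepsilon M^2)^{-1/2}-\tau_1$. This is positive if $\varepsilon$ is small, and $U_1$ is then subharmonic in $\Delta$.

On $\partial\Delta$ we have $|z|\le1$. Writing $x=\Re\sigma\in[0,\varepsilon]$, we infer from (14), (17) and Lemma 4 that

$$
M^{-2}(U_1-U_2)\le2x^2-(\tau_1-\tau)x-\tfrac12\varepsilon^2+C\varepsilon^3+\gamma+o(1).
$$

This is negative if $2\varepsilon\le\tau_1-\tau$ and $C\varepsilon^3+\gamma\le\varepsilon^2/4$. Hence the function

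$$
U=\max(U_1,U_2)\ \text{ in }\Delta,\qquad U=U_2\ \text{ outside }\Delta
$$

is subharmonic on $\mathbb C$.

By items 1 and 3 of Lemma 4, we can decrease $\gamma$ so that $v_\tau(\sigma)+2\gamma|\sigma|^{1/2}\le\Re\sqrt\sigma+\varepsilon^2/4$ on $\mathbb C_+$. For $\Re s\ge-\eta$, (14) and (17) then give $U_2\le\log|\chi_0|-\gamma M|s+\eta|^{1/2}$. For such $s$ in $\Delta$ we also have $U_1\le\log|\chi_0|$. Therefore

$$
U\le\log|\chi_0|-\log(1+|s|^2)+C\log M\qquad\text{for }\Re s\ge-\eta.\tag{18}
$$

In the other direction, with $Y=M^{1/2}$, the inequality $U\ge U_1$ gives

$$
U(s)\ge\log|\chi_0(s^*)|-\tau_1|\Re s+\eta|-1\qquad\text{for }|s|\le Y+1.\tag{19}
$$

*Step 2: an approximate solution.* We choose two smooth cutoffs with values in $[0,1]$ and uniformly bounded gradients. The first, $\theta_1(|s|)$, equals $1$ for $|s|\le Y$ and $0$ for $|s|\ge Y+1$. The second, $\theta_2(\Re s)$, equals $1$ for $\Re s\ge-2\eta$ and $0$ for $\Re s\le-3\eta$. Let $F_1=\theta_1(\theta_2\chi_0-D)$. We claim that

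$$
|\bar\partial F_1|\,e^{-U}\le C_nM^{-n}\qquad\text{for every }n.\tag{20}
$$

If $\Re s\ge-2\eta$, then $\bar\partial F_1=(\chi_0-D)\bar\partial\theta_1$, and $|\chi_0(s)|\le|\chi_0(s^*)|$ by (13). In this case (20) follows from (15), (19) and $\tau_2>\tau_1$.

Now let $\Re s=-\eta-x$ with $x\ge\eta$. Then $|\bar\partial F_1|$ is bounded by the sum of two terms. The first is $C|\chi_0(s)|$, and it is present only if $\Re s\ge-3\eta$ and $|s|\le Y+1$. There, (13) gives

$$
\log|\chi_0(s^*)/\chi_0(s)|\ge C^{-1}xMY^{-1/2}.
$$

The second is $C|D(s)|$, and it is present only if $Y\le|s|\le Y+1$. There, $|\chi_0(s^*)|\ge|D(s^*)|/2$ by (15). With $y_\lambda=-\eta-\lambda$, the Hadamard product of $D$ gives

$$
\log\Big|\frac{D(s^*)}{D(s)}\Big|=\frac12\sum_\lambda\log\Big(1+\frac{4xy_\lambda}{|s-\lambda|^2}\Big).
$$

At most $CM$ terms have $y_\lambda<0$, and each of them is at least $-Cx/Y^2$. At least $C^{-1}MY^{1/2}$ terms have $Y\le y_\lambda\le2Y$, and each of them is at least $C^{-1}x/Y$. All other terms are nonnegative. The sum is therefore at least $C^{-1}xMY^{-1/2}$.

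By (19), both contributions to $|\bar\partial F_1|e^{-U}$ are at most $C\exp(\tau_1x-C^{-1}xM^{3/4})$. Since $x\ge\eta$, this proves (20).

*Step 3: correction and stability.* We apply (16) with $g=\bar\partial F_1$, whose support has area $O(M)$. By (20), the right-hand side of (16) is $O(M^{-n})$ for every $n$. The data are symmetric under conjugation, so we may assume that $w(\bar s)=\overline{w(s)}$. Then $F=F_1-w$ is a real entire function.

For $\Re s\ge-\eta$, the entire function $Z=(D+F)/\chi_0-1$ equals

$$
(1-\theta_1)(D/\chi_0-1)-w/\chi_0.
$$

By (15), (16) and (18), its $L^2$ norm on this half-plane tends to zero. The mean value inequality on discs of radius $\eta$ gives $|Z|<1$ on $\mathbb C_+$. Hence $D+F$ has no zero in $\mathbb C_+$.

*Step 4: size of the profile.* Let $X=|s|/M^2$, and suppose first that $X\ge2$. On the unit disc centered at $s$ we have $F=-w$, $U=U_2$ and $|z|^2\ge X/(CQ^2)$. The mean value inequality, (16), (17) and item 3 of Lemma 4 give

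$$
\log\big((1+|s|)|F(s)|\big)-L\Re\sqrt s\le CM^2+(\beta M^2+3)\log X-\frac K2\log^+\frac{X}{CQ^2}.
$$

Since $K/2\ge\beta M^2+3$, the right-hand side is at most $M^2(2\beta\log Q+C)$. For $X\le2$, the estimate on the circle $X=2$ and the maximum principle give $\log|F|\le CM^2$.

We now return to the spectral variable of Section 2, which costs a factor $e^{O(M)}$, and obtain $\log\|F\|_m\le M^2(2\beta\log Q+C)$. By Lemma 2, $F=F_c$ with $\log\|c\|_{L^2}\le\log\|F\|_m+O(m^2)$. The last term is $O(M^2)$ under Assumption 1 and $o(M^2)$ under Assumption 2. By Step 3 and Lemma 1, $c$ is $\delta$-stabilizing. ∎

### 3.4 The least gain for long cascades

**Theorem 2.** *Under Assumption 1, let $\tau_*\in(0,\infty)$ be defined by (7), with $\Theta$ given by the first formula in (6). There is $C\ge1$ such that, for all large $N$,*

$$
C^{-1}N^2\log\frac Nm\le\log\mathcal G\le CN^2\log\frac Nm.
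$$

*If moreover $m/N\to0$, and in particular if $m=1$, then*

$$
\lim_{N\to\infty}\frac{\log\mathcal G}{N^2\log(N/m)}=\frac{8\pi}{\Gamma(1/4)^4\,\tau_*}.
$$

*Proof.* Here $M=N$ and $Q=N/m\ge2$. The upper bound follows from Lemma 8. The lower bound follows from the first part of Lemma 6 when $Q$ is below a fixed threshold, and from the second part above that threshold.

If $Q\to\infty$, we divide the estimates of Lemmas 6 and 8 by $\log Q$, let $N\to\infty$, and then let $\tau\to\tau_*$. Finally, $2\alpha^2=8\pi/\Gamma(1/4)^4$. ∎

**Remark 2.** The limit depends on the reaction coefficients only through $\mu$. It is insensitive to the order of the equations and to the multiplicities of the eigenvalues. In particular, $N$ identical equations and $N$ equations with disjoint spectra, the two configurations of [8], give the same limit when they have the same $\mu$.

### 3.5 Extension to large decay rates

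Let $\tau_0$ be the value of (7) for $\Theta(t)=e^t/(2\sqrt{\pi t})$. It is a finite absolute constant. Since this kernel is convex and decreasing on $(0,1/2)$, the proof of Lemma 3 gives $\tau_0\ge1/2$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all integers $1\le m\le N/2$ and all $a_1,\dots,a_N\in\mathbb R$,*

$$
C^{-1}\le\liminf_{\delta\to\infty}\frac{\log\mathcal G}{\delta N^2\log(N/m)}\le\limsup_{\delta\to\infty}\frac{\log\mathcal G}{\delta N^2\log(N/m)}\le C.
$$

*As $N/m\to\infty$, the lower and upper limits both tend to $8\pi/(\Gamma(1/4)^4\tau_0)$, uniformly in the $a_j$.*

*Proof.* We apply Lemmas 6 and 8 under Assumption 2. Then $M^2=\delta N^2$, $\tau_*=\tau_0$, and $C_\tau$ depends only on $\tau$. We let $\delta\to\infty$ and conclude as in the proof of Theorem 2. ∎

**Remark 3.** Already for two equations with only the last one measured, the bound $e^{C\sqrt\delta}$ known for state feedback of a heat equation [3, 17] cannot hold for the feedback (2).

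## 4 Conclusion

The cascade (1) can be stabilized at any rate by a static feedback from its last equation, provided that the sensor profile can be chosen. For long cascades satisfying Assumption 1 with $m=o(N)$, we have found the leading term of the logarithm of the least gain. Its constant is determined by the time at which the open-loop heat trace loses positive definiteness.

When $N/m\ge2$ stays bounded, Theorems 2 and 3 give only the order of growth, and we have not shown that a limit exists. The range $m>N/2$, which includes the transition to full state feedback, is not treated here.
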